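\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathsf{J}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[]{Estimating the Ratios of Many Functions Measured Through a Single Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An instrument with one measuring channel reads proportional signals one at a time while their common intensity drifts. We ask in what order $K$ signals should be read, and how well their ratios can be estimated, when there is time for $mK$ readings. We treat every integer $m\geq2$ and a class of Gaussian drifts that contains white noise, $1/f$ noise, random walks and their sums. We find the exact limit, as $K\to\infty$, of the minimax mean squared loss for the log-ratios, over all estimators and all schedules, adaptive ones included. The limit is determined by one scalar equation in the drift spectrum. It is attained by reading each signal $m$ times in a uniformly random order, and with $o(K)$ further readings the spectrum need not be known. Cyclic scanning can have unbounded loss, and spending a fixed fraction of the time on a reference standard is strictly suboptimal.
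\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a mass spectrometer with a single collector, the signals to be compared are never observed at the same moment, so a change in beam intensity looks like a change in their ratio (\cite{dodson}, \cite{ludwig}). The usual remedies are to scan the signals cyclically and interpolate, or to return to a reference standard between readings. Markovic and Wang (\cite{mw}) estimate the ratio of two noisy signals under a condition that makes the time differences negligible, and they leave the combined error of interpolation and estimation as an open question. We study that error when there are many signals and few readings of each. Interpolation and estimation then cannot be separated, because the neighbors of each reading belong to signals that are themselves unknown. The order of the readings becomes the main decision.

Optimal orders for serially correlated errors go back to \cite{williams} and \cite{kw}, where a fixed number of treatments is replicated many times. For two signals, \cite{gaohan} gives minimax rates on shifted grids, and \cite{guoliang} and \cite{hu} optimize over families of switching rules. The benefit of well connected scans under $1/f$ noise is familiar in astronomy (\cite{tegmark}). With few replicates, optimal designs are hard to identify even for independent comparisons of pairs. Equal replication can be beaten there (\cite{bailey}, \cite{bc}), and Johnson and Walters (\cite{jw}) show that at average degree three the best comparison graphs are neither regular nor star-like. We know of no earlier determination of the optimal order with a bounded number of readings per signal.

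In our model we observe
\begin{equation}\label{eq:model}
x_t=r_{a_t}f(t)\,e^{z_t}\qquad(t=1,2,\ldots,n),
\end{equation}
where $f>0$ is the common intensity and $z_t$ is measurement noise. After taking logarithms this becomes
\begin{equation}\label{eq:log}
y_t=\theta_{a_t}+\xi_t,\qquad \theta_k=\log r_k,\quad \xi_t=\log f(t)+z_t .
\end{equation}
Unlike \cite{mw}, we take the noise to be relative and the drift to be random. The ingredients are the following:
\begin{itemize}
\item $r_1,\ldots,r_K>0$ are unknown, and $K$ is large.
\item $a_t\in\{1,\ldots,K\}$ is the signal read in slot $t$, and $(a_1,\ldots,a_n)$ is the \emph{schedule}. Signal $k$ is read $d_k$ times.
\item The budget is $n=mK$, up to $o(K)$, for a fixed integer $m\geq 2$.
\item $\xi$ is a centered Gaussian sequence with stationary increments and spectral density $S$. Thus $\Var\sum_tc_t\xi_t=\int|\sum_t c_te^{it\omega}|^2S(\omega)\,d\omega$ whenever $\sum_tc_t=0$. Throughout, $d\omega$ is the uniform probability measure on $[-\pi,\pi]$.
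\end{itemize}
Our standing assumption is that
\begin{equation}\label{eq:A}
J(\omega):=\frac1{S(\omega)}=\kappa+2\sum_{u\geq1}p_u(1-\cos u\omega),\qquad \kappa,p_u\geq0,\quad \sum_u p_u<\infty,\quad \kappa+p_1>0 .
\end{equation}
In essence, the best interpolation of one value of $\xi$ from the others must have nonnegative weights. Section \ref{sec:spectra} shows that white noise, $1/f$ noise, random walks and their sums all qualify.

Intensities are in arbitrary units, so the data are the quotients $x_t/x_1$. A \emph{procedure} chooses each $a_t$, possibly at random and in the light of earlier data, and then reports estimates $\hat\delta_{kl}$ of the log-ratios. Its mean squared loss is
\begin{equation*}
R=\sup_{r}\;\max_{k\neq l}\;\E\left[\big(\hat\delta_{kl}-\log(r_k/r_l)\big)^2\right].
\end{equation*}

The obvious schedule runs through $1,2,\ldots,K$ a total of $m$ times. With this schedule no method of interpolation removes any of the drift.

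\begin{proposition}\label{prop:cyclic}
For the cyclic schedule and any estimators, $\liminf_{K\to\infty}R\geq\frac2m\int S\,d\omega$. In particular, $R\to\infty$ if $S$ is not integrable.
\end{proposition}

A better schedule is the \emph{random order}, drawn uniformly from the sequences of length $mK$ in which every signal occurs $m$ times. Let $A$ be the $n\times K$ matrix with entries $A_{tk}=1\{a_t=k\}$, and define the symmetric matrix $W$ by
\begin{equation*}
\phi^TW\phi=\kappa\sum_{t=1}^n\phi_t^2+\sum_{1\leq t<u\leq n}p_{u-t}(\phi_t-\phi_u)^2 .
\end{equation*}
We use the weighted least squares estimator
\begin{equation}\label{eq:ls}
\hat\delta_{kl}=\hat\theta_k-\hat\theta_l,\qquad \hat\theta=M^{+}A^TWy,\qquad M=A^TWA,
\end{equation}
where $M^+$ is the pseudoinverse. Finally, let $\sigma_m^2>0$ be the solution of
\begin{equation}\label{eq:sigma}
\int\frac{m\,\sigma_m^2}{\sigma_m^2+(m-1)S(\omega)}\,d\omega=1 .
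\end{equation}
It exists and is unique, since the left side increases continuously from $0$ to $m$. Our main result says that the best possible loss is the one we would have under white noise of variance $\sigma_m^2$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}, fix an integer $m\geq2$, and let $K\to\infty$.
\begin{enumerate}
\item[(i)] Every sequence of procedures with $n\leq mK+o(K)$ satisfies $\liminf R\geq 2\sigma_m^2/m$.
\item[(ii)] The random order with the estimator \eqref{eq:ls} satisfies $\lim R=2\sigma_m^2/m$.
\end{enumerate}
The same holds if the maximum over pairs in $R$ is replaced by the average.
\end{theorem}

\begin{remark}\label{rem:means}
The integrand in \eqref{eq:sigma} is convex in $S$ and concave in $1/S$, so Jensen's inequality gives
\begin{equation*}
\Big(\int S^{-1}\,d\omega\Big)^{-1}\leq\sigma_m^2\leq\int S\,d\omega ,
\end{equation*}
with strict inequalities unless $S$ is constant. The left side is the error of interpolating one value of $\xi$ from all the others. The right side is the variance of $\xi$ without any correction, and may be infinite.
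\end{remark}

One schedule is therefore optimal for all these spectra at once. Equal replication is also necessary. In particular, the next bound excludes any schedule that gives a fixed fraction of its slots to a standard.

\begin{proposition}\label{prop:stable}
There is $c=c(S,m)>0$ such that, if $n\leq mK+o(K)$ and the schedule is drawn before the measurements begin, then
\begin{equation*}
R\geq\frac{2\sigma_m^2}{m}+\frac cK\,\E\sum_{k=1}^K(d_k-m)_+-o(1).
\end{equation*}
\end{proposition}

{\bf Techniques used in the proofs.} A Gaussian prior turns the lower bounds into bounds on the trace of an inverse matrix, and {\bf Proposition \ref{prop:cyclic}} then follows in the Fourier basis. For {\bf Theorem \ref{thm:main}(i)} we unfold the schedule into a tree of copies of the time axis, which can only decrease variances. This idea is known from regular graphs (\cite{mckay}) and from Gaussian belief propagation (\cite{wf}, \cite{mjw}). The new work is to compare all irregular trees with the regular one, although each slot interacts with every other slot. We do this with a single inequality summed over time, followed by an inequality for one signal at a time. Two sharp estimates for hitting probabilities of a random walk make the argument work down to $m=2$, and its slack gives {\bf Proposition \ref{prop:stable}}. {\bf Theorem \ref{thm:main}(ii)} combines an expansion estimate with the Green function of a free group. That computation is classical (\cite{woess}), and \eqref{eq:sigma} is the equation for the $m$-fold free additive convolution of the distribution of $J$ (\cite{voiculescu}).

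{\bf Outline of the paper.} Section \ref{sec:special} specializes to random walk drift and derives a consequence for electrical networks. Section \ref{sec:unknown} removes the need to know $S$. Section \ref{sec:spectra} examines assumption \eqref{eq:A}, Section \ref{sec:num} compares schedules numerically, and Section \ref{sec:conclusion} lists open questions. The proofs are collected in Section \ref{sec:proofs}.

\section{The Special Case of Random Walk Drift}\label{sec:special}

Let $\xi$ have independent standard normal increments, so that $J=2-2\cos\omega$. Since $\int v/(v+J)\,d\omega=\sqrt{v/(v+4)}$ for $v>0$, equation \eqref{eq:sigma} gives
\begin{equation}\label{eq:rw}
\frac{2\sigma_m^2}{m}=\frac{2m-1}{2m(m-1)} .
\end{equation}
Here $M$ is the Laplacian of the multigraph $G_a$ on $\{1,\ldots,K\}$ that has an edge from $a_t$ to $a_{t+1}$ for each $t<n$. The variance of $\hat\delta_{kl}$ is the effective resistance between $k$ and $l$. Theorem \ref{thm:main} thus solves the Eulerian case of the resistor network problem of \cite{jw} at every even average degree from four on.

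\begin{corollary}\label{cor:euler}
Fix an integer $m\geq2$. Among connected multigraphs with $K$ vertices, all degrees even, and at most $mK$ edges of unit resistance, the least average resistance between two distinct vertices tends to $(2m-1)/(2m(m-1))$ as $K\to\infty$.
\end{corollary}

\section{Estimation with an Unknown Spectrum}\label{sec:unknown}

The random order does not depend on $S$, but the estimator \eqref{eq:ls} does. A few blind duplicates remove this dependence. Put $h=\lceil\sqrt K\rceil$ and $N=\lceil\log K\rceil$. Choose $h$ signals at random, give each of them a second label, and use the random order on the resulting $K+h$ labels. We now have $h$ pairs of labels whose ratio is known to be one.

Let $J^{(0)}=2-2\cos\omega$, and let $J^{(1)},J^{(2)},\ldots$ enumerate the functions of the form \eqref{eq:A} with rational coefficients, only finitely many of which are nonzero. Let $\hat\delta^{(i)}$ be the estimator \eqref{eq:ls} built from $J^{(i)}$. Let $\tilde\delta^{(i)}_{kl}$ be the point of $[\hat\delta^{(0)}_{kl}-N,\hat\delta^{(0)}_{kl}+N]$ nearest to $\hat\delta^{(i)}_{kl}$. Among $1\leq i\leq N$, select the index that minimizes the sum of $(\tilde\delta^{(i)}_{kl})^2$ over the $h$ duplicate pairs, and report its estimates for the original labels.

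\begin{theorem}\label{thm:adapt}
This procedure uses $mK+O(\sqrt K)$ readings, and $\lim R=2\sigma_m^2/m$ for every $S$ that satisfies \eqref{eq:A}.
\end{theorem}

\section{Discussion on Different Spectra}\label{sec:spectra}

Instrumental drift is often described as a superposition of relaxation processes with different time constants. Every such superposition is covered by our results.

\begin{lemma}\label{lem:spectra}
Let $w=2-2\cos\omega$, and let $\rho$ be a measure on $[0,\infty)$ with $\int(1+s)^{-1}\rho(ds)<\infty$. If
\begin{equation*}
S(\omega)=\sigma^2+\int\frac{\rho(ds)}{w+s}
\end{equation*}
is not identically zero, then it satisfies \eqref{eq:A}.
\end{lemma}

An atom of $\rho$ at $0$ gives a random walk, and an atom at $s>0$ gives a positively correlated first order autoregression. The measure $s^{-\alpha}ds$ with $0<\alpha<1$ gives $S\propto w^{-\alpha}$, which is $1/f$ noise when $\alpha=1/2$.

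\begin{remark}
The sign condition in \eqref{eq:A} cannot be dropped. Take $m=2$ and $S=(1+\frac45\cos\omega)^{-1}$, whose autocovariance is $\frac53(-\frac12)^{|u|}$. Read the signals in a random sequence, each twice in a row, and average the two readings. Each average has variance $5/12$, so $R\to5/6$. On the other hand, $2\sigma_m^2/m\geq1$ by Remark \ref{rem:means}.
\end{remark}

\begin{remark}
The upper bound in Theorem \ref{thm:main}(ii) uses only second moments. Hence $2\sigma_m^2/m$ is also the limiting minimax loss when $\xi$ may have any centered distribution with spectral density $S$.
\end{remark}

\section{Numerical Results}\label{sec:num}

The table compares schedules for the random walk of Section \ref{sec:special}. All entries are average losses over pairs, computed from closed formulas. In \emph{bracketing}, one signal serves as a standard and occupies every other slot. For even $m$ the graph $G_a$ is then a star with $m$-fold edges, so the loss tends to $2/m$. For the cyclic schedule, $G_a$ is contained in a cycle with $m$-fold edges, so the least squares loss is at least $(K+1)/(6m)$.

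\begin{center}
\begin{tabular}{c|ccc}
$m$ & random order, $K\to\infty$ & bracketing, $K\to\infty$ & cyclic, $K=100$\\ \hline
2 & 0.750 & 1.000 & $\geq8.41$\\
4 & 0.292 & 0.500 & $\geq4.20$\\
6 & 0.183 & 0.333 & $\geq2.80$\\
10 & 0.106 & 0.200 & $\geq1.68$
\end{tabular}
\end{center}

Bracketing loses a factor $4(m-1)/(2m-1)$, which grows from $4/3$ to $2$.

\section{Conclusion}\label{sec:conclusion}

We have found the exact cost of drift when many ratios are measured through one channel, together with a single procedure that attains it for every spectrum of the form \eqref{eq:A}. Three cases remain open. When $n/K$ tends to a noninteger, unequal replication is forced, and the placement of the more frequently read signals must also be optimized. For smoother drifts, such as an integrated random walk, some interpolation weights are negative and our comparison with a tree is unavailable. With additive detector noise, the precision of a reading depends on the size of the signal, so an adaptive schedule may help.

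\section{Proofs}\label{sec:proofs}

Put $g=\int J\,d\omega=\kappa+2\sum_{u\geq1}p_u$. Let $\J$ be the convolution operator on $\Z$ with kernel $\J(0)=g$ and $\J(u)=-p_{|u|}$ for $u\neq0$, and let $\J_n$ be its restriction to $[n]=\{1,\ldots,n\}$. With $\hat\phi(\omega)=\sum_t\phi_te^{it\omega}$, we have
\begin{equation}\label{eq:form}
\langle\phi,\J\phi\rangle=\int|\hat\phi|^2J\,d\omega=\kappa\sum_t\phi_t^2+\sum_{t<u}p_{u-t}(\phi_t-\phi_u)^2 .
\end{equation}
For $\varepsilon>0$ we write $\Sigma=(A^T\J_nA+\varepsilon I)^{-1}$. The notation $t'\sim t$ means that $t'\neq t$ and $a_{t'}=a_t$.

\begin{lemma}\label{lem:bayes}
For every procedure, the loss averaged over pairs and over the prior $\theta\sim\mathcal N(0,\varepsilon^{-1}I)$ is at least $\frac2K\E\tr\Sigma-\frac{2}{\varepsilon K}$. Hence so is $R$.
\end{lemma}

\begin{proof}
The differences $(\xi_t-\xi_1)_{t\geq2}$ have density proportional to $\exp(-\xi^TQ\xi/2)$, where
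\begin{equation*}
\phi^TQ\phi=\sup\Big\{2\langle c,\phi\rangle-\Var\langle c,\xi\rangle:\ c\in\R^n,\ \textstyle\sum_tc_t=0\Big\}.
\end{equation*}
Extend $\phi$ by zero. Parseval's identity and the inequality $2|\hat c||\hat\phi|-|\hat c|^2S\leq|\hat\phi|^2J$ give $Q\preceq\J_n$.

The probabilities with which the procedure selects $a_t$ depend on past data but not on $\theta$. The likelihood is therefore proportional to $\exp(-(y-A\theta)^TQ(y-A\theta)/2)$, with $A$ the realized schedule. So the posterior is Gaussian with covariance $\Sigma'=(A^TQA+\varepsilon I)^{-1}\succeq\Sigma$. The posterior variances of $\theta_k-\theta_l$, summed over ordered pairs, equal
\begin{equation*}
2K\tr\Sigma'-2\,\mathbf 1^T\Sigma'\mathbf 1\geq2K\tr\Sigma-2K/\varepsilon .
\end{equation*}
There are fewer than $K^2$ pairs, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cyclic}]
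The vectors $v_\omega(k)=K^{-1/2}e^{ik\omega}$, for $\omega=2\pi j/K$ and $0\leq j<K$, are orthonormal. For the cyclic schedule $(Av_\omega)_t=K^{-1/2}e^{it\omega}$, so
\begin{equation*}
v_\omega^*A^T\J_nAv_\omega=m\sum_{|u|<n}\Big(1-\frac{|u|}n\Big)\J(u)e^{iu\omega}=mJ(\omega)+o(1)
\end{equation*}
uniformly in $\omega$. Since $v^*\Sigma v\geq1/(v^*\Sigma^{-1}v)$ for unit vectors, Lemma \ref{lem:bayes} gives $\liminf R\geq2\int(mJ+\varepsilon)^{-1}d\omega$. Now let $\varepsilon\downarrow0$.
\end{proof}

Multiplying $y$ and $\theta$ by a constant multiplies $S$, $\sigma_m^2$ and all losses by its square. In proving Theorem \ref{thm:main} and Proposition \ref{prop:stable} we may therefore assume that $\sigma_m=1$. Define
\begin{equation*}
\psi_u=\int\frac{m\,e^{iu\omega}}{J(\omega)+m-1}\,d\omega,\qquad \Psi=\sum_{u\neq0}\psi_u^2 .
\end{equation*}
By \eqref{eq:sigma} and Fourier inversion,
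\begin{equation}\label{eq:psi}
\psi_0=1,\qquad(\J+m-1)\psi=m\,1_{\{0\}} .
\end{equation}
Both upper bounds in the next lemma are equalities for random walk drift.

\begin{lemma}\label{lem:psi}
We have $\psi\geq0$, $\ 1\leq g\leq\dfrac{2m-1}{2m-2}$ and $\Psi\leq\dfrac1{2m(m-1)}$.
\end{lemma}

\begin{proof}
Consider the walk on $\Z$ that starts at $0$, jumps by $u\neq0$ with probability $p_{|u|}/(g+m-1)$, and is otherwise killed. By the Neumann series, $\psi$ is proportional to its Green function. As $\psi_0=1$, the number $\psi_u$ is the probability that the walk visits $u$. Thus $\psi_u=\psi_{-u}\geq0$, and the strong Markov property gives $\psi_{u+u'}\geq\psi_u\psi_{u'}$. Summing \eqref{eq:psi} over $\Z$ gives $\sum_u\psi_u=m/(\kappa+m-1)$, so
\begin{equation*}
\sum_{u\geq1}\psi_u\leq s_0:=\frac1{2(m-1)} .
\end{equation*}
Let $q=\psi_{u_0}=\max_{u\geq1}\psi_u$. Since $\psi_{ju_0}\geq q^j$, we have $s:=q/(1-q)\leq s_0$, that is, $q\leq1/(2m-1)$. Equation \eqref{eq:psi} at $0$ reads $g-1=\sum_{u\neq0}p_{|u|}\psi_u$. The right side lies in $[0,gq]$, which proves the bounds on $g$.

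If $q\leq1/(2m)$, then $\Psi\leq2qs_0\leq1/(2m(m-1))$. Suppose now that $q>1/(2m)$. Compare $(\psi_u)_{u\geq1}$ with the sequence that equals $q^j$ at $ju_0$ and zero elsewhere. The excess is nonnegative, has sum at most $s_0-s$, and is supported where the comparison sequence is at most $q^2$. Therefore
\begin{equation*}
\Psi/2\leq\frac{q^2}{1-q^2}+(s_0-s)(2q^2+s_0-s).
\end{equation*}
The function $\varphi(x)=x^2/(1+2x)$ is convex on $[0,\infty)$, and
\begin{equation*}
\varphi(s)=\frac{q^2}{1-q^2},\qquad\varphi'(s)=\frac{2q}{(1+q)^2},\qquad\varphi(s_0)=\frac1{4m(m-1)} .
\end{equation*}
To obtain $\Psi/2\leq\varphi(s_0)$, it thus suffices to show that
\begin{equation*}
2q^2+s_0-\frac q{1-q}\leq\frac{2q}{(1+q)^2}.
\end{equation*}
On $(0,1)$ the right side increases, and the left side decreases because $4q(1-q)^2\leq1$. So we need only check $q=1/(2m)$. There, $m$ times the left side is $\frac1{2m}+\frac{m}{(2m-2)(2m-1)}\leq\frac7{12}$, while $m$ times the right side is $(1+\frac1{2m})^{-2}\geq\frac{16}{25}$.
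\end{proof}

\begin{lemma}\label{lem:tree}
For every schedule there are numbers $\gamma_1,\ldots,\gamma_n\in[0,g]$ such that
\begin{equation}\label{eq:tree1}
\Sigma_{kk}\geq\Big(\varepsilon+\sum_{t:\,a_t=k}\gamma_t\Big)^{-1}\quad\text{for all }k,
\end{equation}
and, for every slot $t$ and every $\phi\in\R^n$ with $\phi_t=1$,
\begin{equation}\label{eq:tree2}
\gamma_t\leq\phi^T\J_n\phi+\sum_{u\neq t}\phi_u^2\Big(\varepsilon+\sum_{u'\sim u}\gamma_{u'}\Big).
\end{equation}
\end{lemma}

\begin{proof}
If $d_k=0$, then $\Sigma_{kk}=1/\varepsilon$ and \eqref{eq:tree1} holds. Fix $k$ with $d_k\geq1$. We build a set of nodes labelled by signals, together with a set of \emph{lines}. A line is a list $\ell(1),\ldots,\ell(n)$ of nodes in which $\ell(t)$ has label $a_t$. Start from a root with label $k$. Whenever a node with label $a_t$ does not yet occupy position $t$ of any line, create a line with that node in position $t$ and new nodes in all other positions. Continue generation by generation. In the end, for each $t$, the map $\ell\mapsto\ell(t)$ is a bijection from the lines to the nodes with label $a_t$.

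For a finitely supported function $F$ on the nodes, define
\begin{equation*}
\mathcal E(F)=\varepsilon\sum_{x}F(x)^2+\sum_{\ell}(F\circ\ell)^T\J_n(F\circ\ell).
\end{equation*}
A line created from a node in position $t$, together with all descendants of its other nodes, forms a \emph{branch}. We call the first node its top. Up to isomorphism the branch depends only on $t$. Let $\gamma_t$ be the infimum, over finitely supported $F$ equal to $1$ at the top, of the part of $\mathcal E(F)$ that comes from the lines of the branch and its nodes other than the top.

Then $\gamma_t\geq0$, and the indicator of the top shows that $\gamma_t\leq g$. To get \eqref{eq:tree2}, put $\phi$ on the first line, and put $\phi_u$ times a nearly optimal function on each branch attached at position $u\neq t$. In the same way, there are functions $F$ equal to $1$ at the root with $\mathcal E(F)$ arbitrarily close to $\varepsilon+\sum_{t:\,a_t=k}\gamma_t$.

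Given such an $F$, let $v_l\geq0$ be its Euclidean norm on the nodes with label $l$. Then $v_k\geq1$. The bijections and the Cauchy--Schwarz inequality give
\begin{equation*}
\sum_\ell F(\ell(t))^2=v_{a_t}^2,\qquad\sum_\ell F(\ell(t))F(\ell(u))\leq v_{a_t}v_{a_u}.
\end{equation*}
The off-diagonal entries of $\J_n$ are nonpositive, so $v^T\Sigma^{-1}v\leq\mathcal E(F)$. Finally $\Sigma_{kk}\geq v_k^2/(v^T\Sigma^{-1}v)$, which gives \eqref{eq:tree1}.
\end{proof}

For the next two lemmas we set
\begin{equation*}
\gamma_*=1-\frac1{2m},\qquad\nu=1-(m-1)\Psi,\qquad\Lambda=g+m-1,
\end{equation*}
and
\begin{equation}\label{eq:T}
T(\zeta)=\min_{0\leq\eta\leq1}\big\{\zeta\eta^2+\Lambda(1-\eta)^2\big\}=\zeta-\frac{\zeta_+^2}{\Lambda+\zeta_+}.
\end{equation}
The function $T$ is increasing and concave. Lemma \ref{lem:psi} implies
\begin{equation}\label{eq:nu}
\nu\geq\gamma_*\geq\frac34,\qquad\frac\Psi\nu\leq\frac1{(m-1)(2m-1)} .
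\end{equation}

\begin{lemma}\label{lem:sum}
For every schedule there are $\gamma_1,\ldots,\gamma_n\in[\gamma_*,g]$ that satisfy \eqref{eq:tree1} and
\begin{equation*}
\sum_{t=1}^n\big(\gamma_t-1-\Psi T(\zeta_t)\big)\leq n\varepsilon\Psi+(\Lambda+m-1)B_n ,
\end{equation*}
where $\zeta_t=\sum_{t'\sim t}\gamma_{t'}-(m-1)$ and $B_n=\sum_u\min(|u|,n)\psi_u^2$.
\end{lemma}

\begin{proof}
Start with the numbers of Lemma \ref{lem:tree}, and fix $t$. Let $\eta_u$ attain the minimum in \eqref{eq:T} at $\zeta_u$. Put $\phi_t=1$, $\phi_u=\psi_{u-t}\eta_u$ for the other $u\in[n]$, and $\phi=0$ outside $[n]$. Then $\chi=\psi_{\,\cdot-t}-\phi$ is nonnegative and $\chi_t=0$. By \eqref{eq:psi} and the signs of the entries of $\J$,
\begin{equation*}
\langle\phi,(\J+m-1)\phi\rangle=m+\langle\chi,(\J+m-1)\chi\rangle\leq m+\Lambda\|\chi\|^2 .
\end{equation*}
Substituting this in \eqref{eq:tree2} gives
\begin{equation}\label{eq:cavity}
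\gamma_t\leq1+\varepsilon\Psi+\sum_{u\in[n]\setminus\{t\}}\psi_{u-t}^2T(\zeta_u)+\Lambda\beta_t,\qquad\beta_t=\sum_{u\notin[n]}\psi_{u-t}^2 .
\end{equation}
Since $T(\zeta_u)\geq-(m-1)$, the right side is at least $\nu\geq\gamma_*$. It is also nondecreasing in every $\gamma_u$. We may therefore replace each $\gamma_t$ by $\max(\gamma_t,\gamma_*)$, and both \eqref{eq:tree1} and \eqref{eq:cavity} remain true. Now sum \eqref{eq:cavity} over $t$. The coefficient of $T(\zeta_u)$ is $\Psi-\beta_u$, and we have $-\beta_uT(\zeta_u)\leq(m-1)\beta_u$ and $\sum_t\beta_t=B_n$.
\end{proof}

The next lemma concerns a single signal that is read $d$ times.

\begin{lemma}\label{lem:signal}
There is $c_0=c_0(S,m)>0$ with the following property. Let $d\geq1$ be an integer, let $\gamma_1,\ldots,\gamma_d\in[\gamma_*,g]$, and put $C=\sum_i\gamma_i$. Then
\begin{equation*}
\nu\Big(\frac{m^2}C-m\Big)+(1+\Psi)(d-m)+\sum_{i=1}^d\big(\gamma_i-1-\Psi T(C-\gamma_i-m+1)\big)\geq c_0(d-m)_+ .
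\end{equation*}
\end{lemma}

\begin{proof}
Since $T$ is concave, we may assume that every $\gamma_i$ equals $\gamma=C/d$. Put
\begin{equation*}
j=d-m,\qquad D=C-m,\qquad\zeta=(d-1)\gamma-(m-1)=D+1-\gamma .
\end{equation*}
We have $m^2/C-m=D^2/C-D$ and $(m-1)D+j-d\zeta=-jD$. With \eqref{eq:T}, these identities show that the left side equals
\begin{equation*}
H=\frac{\nu D^2}C-\Psi jD+\frac{\Psi d\,\zeta_+^2}{\Lambda+\zeta_+}.
\end{equation*}
If $j=0$, then $H\geq0$.

Let $j\leq-1$. The bound on $g$ in Lemma \ref{lem:psi} and $d\leq m-1$ give
\begin{equation*}
-\frac DC\geq\frac{m(2m-2)}{d(2m-1)}-1=\frac{|j|(2m-1)-m}{d(2m-1)}\geq\frac{|j|(m-1)}{d(2m-1)}\geq\frac{|j|}{2m-1} .
\end{equation*}
So $D<0$, and $H\geq|D|\,(\nu|D|/C-\Psi|j|)\geq0$ by \eqref{eq:nu}.

Let $j\geq1$. Then $\zeta\geq m\gamma_*-(m-1)>0$, and
\begin{equation}\label{eq:D}
D\geq d\gamma_*-m=\frac{j(m-1)}{2m}+\frac{j-1}2>0 .
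\end{equation}
Put $b=d(1-\gamma)$ and $Z=\Lambda+\zeta=C+g-\gamma\geq C$. We have $d\zeta^2\geq D(dD+2b)$ and $jC-dD=mb$. Hence
\begin{equation}\label{eq:H}
\frac{ZH}D\geq\nu D\frac ZC-\Psi(jZ-dD-2b)=\nu D\frac ZC-\Psi\big[j(g-\gamma)+(m-2)b\big].
\end{equation}
Now $g-\gamma\leq\frac{2m-1}{2m(m-1)}$ and $b\leq\frac d{2m}\leq\frac{(m+1)j}{2m}$. By \eqref{eq:nu},
\begin{equation*}
\frac\Psi\nu\big[j(g-\gamma)+(m-2)b\big]\leq\frac j{2m}\left[\frac1{(m-1)^2}+\frac{(m-2)(m+1)}{(m-1)(2m-1)}\right]\leq\frac{j(m-1)}{2m},
\end{equation*}
because the two terms in the large bracket are at most $1$ and $m-2$. Together with \eqref{eq:D} and \eqref{eq:H}, this gives $ZH/D\geq\nu(j-1)/2$.

Since $D\geq j/4$ and $Z\leq dg\leq\frac32(m+1)j$, we obtain $H\geq j/(32(m+1))$ when $j\geq2$. When $j=1$, we have $H>0$: if $\gamma>\gamma_*$ then the first inequality in \eqref{eq:D} is strict, and if $\gamma=\gamma_*$ then $Z>C$. By continuity, $H$ then has a positive minimum over $\gamma\in[\gamma_*,g]$.
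\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and Proposition \ref{prop:stable}]
Take $\varepsilon=K^{-1/2}\leq1/2$. Fix a schedule, and take the numbers $\gamma_t$ of Lemma \ref{lem:sum}. Put $X_k=1/\sum_{t:\,a_t=k}\gamma_t$ if $d_k\geq1$, and $X_k=1/\varepsilon$ otherwise. Since $\gamma_t\geq3/4$, inequality \eqref{eq:tree1} gives $\Sigma_{kk}\geq X_k-2\varepsilon$. For every $k$,
\begin{equation*}
\nu(m^2X_k-m)+(1+\Psi)(d_k-m)+\sum_{t:\,a_t=k}\big(\gamma_t-1-\Psi T(\zeta_t)\big)\geq c_0(d_k-m)_+ .
\end{equation*}
For $d_k\geq1$ this is Lemma \ref{lem:signal}, and for $d_k=0$ it follows from $\nu m/\varepsilon\geq3\geq\nu+1+\Psi$. Summing over $k$ and applying Lemma \ref{lem:sum}, we get
\begin{equation*}
\nu m^2\Big(\sum_kX_k-\frac Km\Big)\geq c_0\sum_k(d_k-m)_+-(1+\Psi)(n-mK)_+-n\varepsilon\Psi-(\Lambda+m-1)B_n .
\end{equation*}
The sequence $B_n$ is nondecreasing, and $B_n=o(n)$ by dominated convergence. So the three subtracted terms are $o(K)$, and they do not depend on the schedule. Therefore
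\begin{equation*}
\frac1K\tr\Sigma\geq\frac1m+\frac{c_0}{m^2K}\sum_k(d_k-m)_+-o(1)
\end{equation*}
uniformly over all schedules. Both claims now follow from Lemma \ref{lem:bayes}.
\end{proof}

We turn to the upper bounds. Below, $e_k$ is the $k$th coordinate vector.

\begin{lemma}\label{lem:ls}
For a fixed schedule that reads every signal, the estimator \eqref{eq:ls} depends only on the differences $y_t-y_1$ and is unbiased. Its variance is at most $(e_k-e_l)^TM^+(e_k-e_l)$.
\end{lemma}

\begin{proof}
If $\kappa>0$, then $M$ is invertible. If $\kappa=0$, then $p_1>0$ and $G_a$ is connected, so the kernel of $M$ consists of the constant vectors. In both cases $v=M^+(e_k-e_l)$ solves $Mv=e_k-e_l$. We have $\hat\delta_{kl}=\langle c,y\rangle$ with $c=WAv$. Since $A^Tc=e_k-e_l$, it follows that $\sum_tc_t=0$ and that the error is $\langle c,\xi\rangle$.

Trigonometric polynomials are dense in $L^2(J\,d\omega)$. Taking suprema over finitely supported $\phi$ and using \eqref{eq:form}, we get
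\begin{equation*}
\int\frac{|\hat c|^2}J\,d\omega=\sup_\phi\big\{2\langle c,\phi\rangle-\langle\phi,\J\phi\rangle\big\}\leq\sup_{\phi\in\R^n}\big\{2\langle c,\phi\rangle-\phi^TW\phi\big\}=v^TMv .\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:gap}
For the random order, let $\lambda_2$ be the second smallest eigenvalue of the Laplacian of $G_a$. Then $\lambda_2\geq1/(mK^2)$ always, and there is $c_m>0$ such that $\mathbb P(\lambda_2<c_m)=O(K^{-4})$.
\end{lemma}

\begin{proof}
We use Cheeger's inequality (\cite{sj}) in the following form. If all degrees are at most $2m$, and every set of $s\leq K/2$ vertices has at least $\alpha s$ boundary edges, then $\lambda_2\geq\alpha^2/(4m)$. Connectedness allows $\alpha=2/K$, which gives the first claim.

Now fix $\alpha\in(0,1/8]$ with $(em/\alpha)^\alpha\leq2^{1/4}$. Suppose that some set of $s\leq K/2$ signals has fewer than $\alpha s$ boundary edges. Connectedness forces $s>8$. These signals occupy $ms$ slots, and the indicator of that set of slots changes value fewer than $\alpha s$ times. There are at most $2(en/(\alpha s))^{\alpha s}$ such sets of slots. Each is occupied by exactly $s$ signals with probability
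\begin{equation*}
\binom Ks\Big/\binom{mK}{ms}\leq\binom Ks^{1-m}\leq(s/K)^s .
\end{equation*}
The probability that an exceptional set exists is thus at most
\begin{equation*}
\sum_{8<s\leq K/2}2\big[2^{1/4}(s/K)^{7/8}\big]^s\leq\sum_{8<s\leq K/2}2(s/K)^{s/2}\leq\frac2{K^4}\sum_{s>8}s^42^{-(s-8)/2}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
By symmetry all pairs have the same loss, so Lemma \ref{lem:ls} gives $R\leq\frac2{K-1}\E\tr M^+$. In view of part (i), it suffices to prove that $\limsup K^{-1}\E\tr M^+\leq1/m$.

On the free group with generators $s_1,\ldots,s_m$ and identity $o$, consider the bounded nonnegative operator
\begin{equation*}
(\mathcal MF)(x)=\sum_{i=1}^m\sum_{u\in\Z}\J(u)F(xs_i^u).
\end{equation*}
Let $\mu$ be its spectral measure at $1_{\{o\}}$. On reduced words define $F(s_{i_1}^{u_1}\cdots s_{i_j}^{u_j})=\psi_{u_1}\cdots\psi_{u_j}$, with $F(o)=1$. This function is square summable because $(m-1)\Psi<1$. Let $x\neq o$. By \eqref{eq:psi}, the generator with which $x$ ends contributes $-(m-1)F(x)$ to $(\mathcal MF)(x)$, and each of the other generators contributes $F(x)$. At $o$, every generator contributes $1$. Hence $\mathcal MF=m1_{\{o\}}$. It follows that $\mu(\{0\})=0$ and
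\begin{equation}\label{eq:green}
\int\lambda^{-1}\mu(d\lambda)=\frac{\langle F,\mathcal MF\rangle}{m^2}=\frac1m .
\end{equation}

Next we show that the expected eigenvalue distribution of $M$ converges weakly to $\mu$. All these measures live on $[0,2mg]$, so it is enough to consider moments. Deleting the terms with $u>L$ from \eqref{eq:A} changes $M$ and $\mathcal M$ by at most $4m\sum_{u>L}p_u$ in norm. For this step we may therefore assume that $p_u=0$ for $u>L$.

The entry $(M^j)_{11}$ is a sum over closed walks of $j$ steps from signal $1$. Each step chooses a slot of the current signal and moves at most $L$ slots from it. Reveal the schedule as these walks require, exposing all occurrences of a signal when it is first met. Only boundedly many slots are revealed, and each further occurrence of a signal is uniform among the unrevealed slots. With probability $1-O(1/K)$, every such occurrence, including those of signal $1$, is more than $2(j+1)L$ away from the ends of $[n]$ and from all slots revealed before it. In that case the walks and their weights are those of the free group, and $(M^j)_{11}=\int\lambda^j\mu(d\lambda)$. This proves the convergence.

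Finally, there is $c>0$ such that, with probability $1-O(K^{-4})$, all nonzero eigenvalues of $M$ are at least $c$, while $\|M^+\|=O(K^2)$ always. If $\kappa>0$, this holds because $M\succeq m\kappa I$. If $\kappa=0$, it follows from Lemma \ref{lem:gap}, because $M$ dominates $p_1$ times the Laplacian of $G_a$ and has the same kernel. Weak convergence and \eqref{eq:green} now give
\begin{equation*}
\limsup\frac1K\E\tr M^+\leq\int\frac{\mu(d\lambda)}{\max(\lambda,c)}\leq\frac1m .\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:euler}]
An Euler tour of such a graph is a schedule with $n\leq mK+1$, and its graph $G_a$ is the given one. By Lemma \ref{lem:ls}, the average loss of \eqref{eq:ls} is at most the average resistance. Theorem \ref{thm:main}(i) and \eqref{eq:rw} give the lower bound.

Conversely, the average resistance of $G_a$ equals $\frac2{K-1}\tr M^+$, and the preceding proof bounds its expectation for the random order. Adding an edge from $a_n$ to $a_1$ makes all degrees even, brings the number of edges to $mK$, and increases no resistance.
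\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Write $U_i$ and $\tilde U_i$ for the errors of $\hat\delta^{(i)}$ and $\tilde\delta^{(i)}$ at a pair of labels. Since $J\geq\max(\kappa/4,p_1)J^{(0)}$, Lemma \ref{lem:ls} shows that, given the schedule, $U_0$ is centered normal with variance $O(1/\lambda_2)$. Lemma \ref{lem:gap} then gives $\E U_0^4=O(1)$. Hence $\E\tilde U_i^4=O(N^4)$, uniformly in $i$.

Fix $\eta>0$. Truncating the series \eqref{eq:A} and rounding its coefficients down gives functions $J^{(i)}\leq J$ that converge to $J$ uniformly. By dominated convergence and monotonicity, the corresponding solutions of \eqref{eq:sigma} converge to $\sigma_m^2$. Also, the variance of a linear contrast under $S$ is at most its variance under $1/J^{(i)}\geq S$. So Theorem \ref{thm:main}(ii) provides a fixed index $i_*$ with $\limsup\E U_{i_*}^2\leq2\sigma_m^2/m+\eta$. Since $\tilde U_{i_*}$ lies between $U_0$ and $U_{i_*}$,
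\begin{equation*}
\E\tilde U_{i_*}^2\leq\E U_{i_*}^2+\E\big[U_0^2\,1\{|U_{i_*}-U_0|>N\}\big]\leq2\sigma_m^2/m+\eta+o(1),
\end{equation*}
by the Cauchy--Schwarz and Markov inequalities.

Generate the random order by first partitioning the slots into $K+h$ classes of size $m$, and then assigning labels to classes uniformly at random. The errors at a pair of classes depend only on the partition and on $\xi$, so we condition on these. Let $L_i$ be the average of $\tilde U_i^2$ over all pairs of classes, and let $V_i$ be its average over the duplicate pairs. The latter are $h$ uniformly random disjoint pairs, so $V_i$ has conditional mean $L_i$.

The numbers $\tilde U_i^2-L_i$ sum to zero over all pairs, and only a fraction $O(1/K)$ of the pairs meet a given pair. By the Cauchy--Schwarz inequality, the covariance of two terms of $V_i$ is therefore $O(1/K)$ times the variance of one term. It follows that $\E(V_i-L_i)^2=O(N^4/h)$. For the selected index $\hat\imath$ and large $K$,
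\begin{equation*}
\E L_{\hat\imath}\leq\E L_{i_*}+2\sum_{i=1}^N\E|V_i-L_i|\leq2\sigma_m^2/m+\eta+o(1)+O(N^3/\sqrt h),
\end{equation*}
and the last term tends to zero.

The average squared error over pairs of original labels is at most $(1+o(1))L_{\hat\imath}$. All these pairs have the same loss, because the duplicated signals were chosen at random. As $\eta$ is arbitrary, $\limsup R\leq2\sigma_m^2/m$. Theorem \ref{thm:main}(i) gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spectra}]
As a function of $w>0$, $S$ is a nonzero Stieltjes function. Its reciprocal is therefore a complete Bernstein function (\cite[Theorems 6.2 and 7.3]{ssv}). This means that
\begin{equation*}
\frac1S=\kappa+bw+\int_{(0,\infty)}\frac w{w+s}\,\rho'(ds),\qquad\kappa,b\geq0,\quad\int\frac{\rho'(ds)}{1+s}<\infty ,
\end{equation*}
for some measure $\rho'$. For $s>0$, the function $s/(w+s)$ is the characteristic function of a two-sided geometric law $\pi_s$ on $\Z$, and $\pi_s(1)>0$. Hence $w/(w+s)=2\sum_{u\geq1}\pi_s(u)(1-\cos u\omega)$. This gives \eqref{eq:A} with $p_u=b\,1\{u=1\}+\int\pi_s(u)\rho'(ds)$. The $p_u$ are summable because $1/S$ is bounded, and $\kappa+p_1>0$ because $1/S$ is not identically zero.
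\end{proof}

\end{document}
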